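\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bDe}{\boldsymbol\Delta}
\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
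\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\E}{\mathbb E}\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}\newcommand{\reals}{\mathbb R}

\title{Network Newton with Random Curvature:\\ Convergence Rates and the Value of\\ Exchanging Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton step of a penalized consensus problem is studied when the agents' Hessians are independent, possibly singular, and positive definite only in expectation. The known rate of network Newton depends on the smallest local curvature and is void in this case. This paper makes three contributions. (i) On every network and for any number of variables, the error of network Newton is controlled by the survival probability of a random walk among traps. The resulting rates do not involve the spectral gap. (ii) On large $d$-dimensional tori, the error after $t$ rounds under the worst data distribution is $\exp(-\Theta(t^{d/(d+2)}))$ for network Newton and $\exp(-\Theta(t^{d/(d+1)}))$ for the best method that uses Hessians locally and exchanges vectors. (iii) If Hessians may be exchanged, the optimal error is $\exp(-\Theta(t))$. Thus, transmitting curvature yields a linear rate independent of the network size, and no local use of curvature does. The main tool is a dimension-free inequality for products of random matrices in which factors repeat in an arbitrary pattern.
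\end{abstract}

\section{Introduction}\label{sec_intro}

Decentralized optimization asks $n$ agents, each of which knows one cost function, to minimize the total cost while talking only to their neighbors. Distributed gradient descent (DGD) does so approximately, by descending on an objective that penalizes disagreement between neighbors \cite{Nedic,Yuan}. In personalized learning, this penalized objective is itself the target \cite{Hanzely,Sadiev}. Mokhtari, Ling and Ribeiro proposed the network Newton methods NN-$K$, which approximate its Newton step from $K$-hop information \cite{NN1,NN2}. Their work raises two questions. How many communication rounds does the Newton step need, and how many of them can second order information save?

The available answers are worst case bounds. Let $1/\alpha$ be the penalty coefficient and $m$ the smallest curvature of any local function. NN-$K$ needs on the order of $1/(\alpha m)$ rounds per digit of accuracy \cite{NN2}. Acceleration reduces this to the square root, which is optimal for adversarial functions \cite{Hanzely,Sadiev}. These bounds say nothing once an agent has a singular Hessian, as happens when it holds fewer samples than unknowns. Guarantees that only require the sum to be strongly convex \cite{EXTRA}, or that exploit statistical similarity \cite{Tian}, deteriorate with the spectral gap of the network. The experiments in \cite{NN2}, which draw the Hessians independently on a ring lattice, suggest a different picture. The contraction factor proved there corresponds to a time constant of $8000$ rounds, but the target accuracy is reached in fewer than $400$.

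This paper answers both questions for independent random Hessians that are bounded by $M$ and have mean at least $\mu$. We distinguish \emph{vector methods}, in which agents use their own Hessians freely but transmit only vectors generated from the gradients, from unrestricted methods (Section \ref{sec_def}). DGD, NN-$K$ and their accelerated versions are vector methods. Put $\kappa=M/\mu$ and $\Lambda=\log(1/\varepsilon)$. On large $d$-dimensional tori, the number of rounds needed for a small error $\varepsilon$ is
\begin{equation}\label{eq_three}
\begin{array}{ll}
\Theta(\kappa^{2/d}\Lambda^{1+2/d}) & \text{for network Newton},\\[2pt]
\Theta(\kappa^{1/d}\Lambda^{1+1/d}) & \text{for the best vector method},\\[2pt]
\Theta(\sqrt{\bar\tau}\,\Lambda) & \text{for the best method of any kind}.
\end{array}
\end{equation}
Here $\bar\tau$ is $1/(\alpha\mu)$ plus $\kappa^2$, $\kappa\log\kappa$ or $\kappa$ when $d=1$, $d=2$ or $d\ge3$, respectively. On a ring the three errors decay as $\exp(-\Theta(t^{1/3}))$, $\exp(-\Theta(t^{1/2}))$ and $\exp(-\Theta(t))$.

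The upper bounds are special cases of results for arbitrary networks. We first bound products of random matrices with repeated factors (Lemma \ref{lem_product}). This reduces the analysis of network Newton to a scalar random walk problem (Theorem \ref{thm_compare}) and gives rates that need neither local strong convexity nor a spectral gap (Theorem \ref{thm_rate}). We then give two faster implementations, one with vector messages and one with Hessian messages (Section \ref{sec_implement}). Matching lower bounds complete the proof of \eqref{eq_three} (Section \ref{sec_lower}), and the last section discusses the scope of the results (Section \ref{sec_conclusions}).

When each agent has a single variable, the penalized Hessian is a random Schr\"odinger operator, and the mechanisms behind the first and third lines of \eqref{eq_three} are classical. Rare regions without curvature create small eigenvalues, known as Lifshitz tails \cite{Simon}, and produce the exponent $d/(d+2)$ of Donsker and Varadhan \cite{DV}. The averaged Green function nevertheless decays exponentially \cite{Sznitman,KMZ}. Lifshitz tails are also known for certain matrix-valued models of fixed size \cite{BN}. What we add is a comparison that holds for noncommuting Hessians of any size on any graph, with constants uniform in the parameters, and a lower bound that applies to all vector methods. That lower bound places the alternating chain of \cite{AS,Scaman} inside a Lifshitz region. Rates free of the spectral gap have been obtained for averaging \cite{Berthier} and for stochastic gradients with fresh samples \cite{Vogels}. The difficulty here is that every agent reuses the same random Hessian in every round.

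\medskip\noindent{\bf Notation.} Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. A vector in $\reals^{np}$ has one block in $\reals^p$ per node. Expectation over the data is written $\E$. Probability and expectation for a random walk started at node $j$ are written $\sP_j$ and $\sE_j$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

\section{Algorithm definition}\label{sec_def}

Consider a connected network with $n\ge2$ nodes and a symmetric stochastic matrix $\bW$ whose off diagonal entries $w_{ij}$ are positive exactly on the edges. Node $i$ holds a convex function $f_i:\reals^p\to\reals$. With $\bZ=\bW\otimes\bI$ and $\by=[\bx_1;\dots;\bx_n]$, the penalized objective is
\begin{equation}\label{eq_F}
F(\by)=\frac12\,\by^T(\bI-\bZ)\by+\alpha\sum_{i=1}^n f_i(\bx_i).
\end{equation}
Fix a point $\by$. Let $\bg=\nabla F(\by)$ and $\bA_i=\nabla^2f_i(\bx_i)$, and let $\bG$ be block diagonal with blocks $\bA_i$. The Newton step solves
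\begin{equation}\label{eq_newton}
\bH\bd+\bg=\mathbf 0,\qquad \bH=\bI-\bZ+\alpha\bG .
\end{equation}
Node $i$ starts with $(\bA_i,\bg_i)$ and must output the block $\bd_i$. For quadratic functions $\bH\bd+\bg=\nabla F(\by+\bd)$, so solving \eqref{eq_newton} is the same as minimizing \eqref{eq_F}.

\subsection{Hessian splitting and network Newton}

Put $\beta_i=2(1-w_{ii})\in(0,2]$ and let $\bDe$ be block diagonal with blocks $\beta_i\bI$. The splitting of \cite{NN1,NN2} is $\bH=\bD-\bB$, where
\begin{equation}\label{eq_split}
\bD=\bDe+\alpha\bG,\qquad \bB=\bDe-(\bI-\bZ).
\end{equation}
The matrix $\bB$ is diagonally dominant, so $\mathbf 0\preceq\bB\preceq\bDe\preceq\bD$. In terms of $\bT=\bB\bD^{-1}$, the NN-$K$ step and its residual are
\begin{equation}\label{eq_nn}
\bd=-\bD^{-1}\sum_{k=0}^K\bT^k\bg,\qquad \bH\bd+\bg=\bT^{K+1}\bg .
\end{equation}
As in \cite{NN2}, we charge $K+1$ rounds for this step. On a quadratic objective, $s$ iterations with unit stepsize leave the residual $\bT^{s(K+1)}\bg$. We therefore call $\bT^t\bg$ the residual of network Newton after $t$ rounds, whatever the value of $K$.

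Residuals are measured in the norm $\|\br\|_*^2=\sum_i\|\br_i\|^2/\beta_i$, which is Euclidean when $w_{ii}=1/2$. A method has \emph{accuracy} $\varepsilon$ if
\begin{equation}\label{eq_accuracy}
\E\|\bH\bd+\bg\|_*^2\le\varepsilon\,\E\|\bg\|_*^2 .
\end{equation}

\subsection{Vector methods and unrestricted methods}

A \emph{$t$-round method} is any rule, possibly randomized, in which $\bd_i$ depends on the data only through the nodes within $t$ hops of $i$. The following subclass is the form that the black-box models of \cite{AS,Scaman} take for the linear system \eqref{eq_newton}, stated without reference to coordinates.

\begin{definition}\label{def_vector}
Let $\mathcal M_{i,0}$ be the smallest $\bA_i$-invariant subspace that contains $\bg_i$. Let $\mathcal M_{i,t+1}$ be the smallest $\bA_i$-invariant subspace that contains $\mathcal M_{j,t}$ for $j=i$ and for every neighbor $j$ of $i$. A $t$-round method is a \emph{vector method} if $\bd_i\in\mathcal M_{i,t}$ for all $i$.
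\end{definition}

A vector method may apply any function of the local Hessian, solve local subproblems exactly, and send any number of the resulting vectors in each round. What it cannot do is apply the Hessian of another node without sending a vector to that node.

\section{Convergence Rate}\label{sec_rate}

The analysis uses one assumption.

\begin{assumption}\label{ass}
The pairs $(\bA_i,\bg_i)$ are independent across nodes, $\E\|\bg_i\|^2<\infty$, and for some $\mu>0$,
\begin{equation}
\mathbf 0\preceq\bA_i\preceq M\bI,\qquad \E\bA_i\succeq\mu\bI .
\end{equation}
We increase $M$ if necessary so that $\kappa:=M/\mu\ge2$.
\end{assumption}

Independence holds when the $f_i$ are independent and $\by$ is chosen in advance. The gradient $\bg_i$ may depend on $\bA_i$, and every $\bA_i$ may have rank one.

The residual $\bT^t\bg$ is a sum over paths in the network, and each path contributes a product of random contractions. If no node repeats, conditioning on one factor at a time bounds this product, as in the analysis of the randomized Kaczmarz method \cite{SV}. Paths do revisit nodes, and a returning vector is correlated with the matrix that acts on it. The next lemma shows that a weak contraction can be reused many times before this correlation matters.

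\begin{lemma}\label{lem_product}
Let $\bQ_1,\dots,\bQ_n$ be independent random symmetric $p\times p$ matrices with
\[
\mathbf 0\preceq\bQ_i\preceq\theta_i\bI,\qquad \E\bQ_i\succeq(\theta_i/\kappa)\bI,
\]
where $0<\theta_i\le1$. Let $\boldsymbol\Pi$ be a product, in any fixed order, of $\ell_i$ copies of $\bI-\bQ_i$ for each $i$ and of any deterministic matrices of norm at most one. Then, for every fixed $\bv\in\reals^p$,
\begin{equation}\label{eq_product}
\E\|\boldsymbol\Pi\bv\|^2\le\exp\Big(-\frac1{20\kappa}\sum_i\min\{1,\theta_i\ell_i\}\Big)\|\bv\|^2 .
\end{equation}
\end{lemma}

\begin{proof}See Appendix \ref{app_product}.\end{proof}

The bound does not depend on $p$ or on the order of the factors. It is sharp up to the constant in the exponent. Indeed, if the scalar $Q$ equals $\theta$ with probability $1/\kappa\le1/2$ and is zero otherwise, then
\begin{equation}\label{eq_bernoulli}
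\E(1-Q)^\ell\ge1-\frac{\min\{1,\theta\ell\}}\kappa\ge e^{-2\min\{1,\theta\ell\}/\kappa}.
\end{equation}

\subsection{Comparison with a random walk among traps}

Let $X_0,X_1,\dots$ be the random walk with transition probabilities $P_{ii}=1/2$ and $P_{ij}=w_{ij}/\beta_i$ for $j\ne i$. It satisfies $\beta_iP_{ij}=\beta_jP_{ji}$. Define
\[
\bS_i=\beta_i(\beta_i\bI+\alpha\bA_i)^{-1},\qquad
\theta_i=\frac{\alpha M}{\beta_i+\alpha M}.
\]
The blocks of $\bT$ are then $\bT_{ij}=P_{ji}\bS_j$. Moreover, $(\theta_i/M)\bA_i\preceq\bI-\bS_i\preceq\theta_i\bI$, so Lemma \ref{lem_product} applies to $\bQ_i=\bI-\bS_i$. Let $\ell_i(t)$ count the visits to $i$ at times $0,\dots,t-1$, and define the \emph{exposure} of the walk as
\begin{equation}\label{eq_U}
U_t=\sum_i\min\{1,\theta_i\ell_i(t)\}.
\end{equation}
We state the path estimate for stopped walks because Section \ref{sec_implement} needs it in that form.

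\begin{lemma}\label{lem_paths}
Let Assumption \ref{ass} hold. Let $\sigma$ be a bounded stopping time of the walk that does not depend on the data, and suppose that $\sum_j\beta_j\sP_j(X_\sigma=i)\le \nu\beta_i$ for all $i$. Then the vector with blocks
\begin{equation}\label{eq_paths}
\br_i=\sum_j\sE_j\big[\mathbf 1\{X_\sigma=i\}\,\bS_{X_{\sigma-1}}\cdots\bS_{X_0}\big]\bg_j
\end{equation}
satisfies
\[
\E\|\br\|_*^2\le2\nu\sum_j\frac{\E\|\bg_j\|^2}{\beta_j}\,\sE_je^{-U_\sigma/(20\kappa)}.
\]
\end{lemma}

\begin{proof}
For a path that starts at $j$, put $\bv=\bS_{X_{\sigma-1}}\cdots\bS_{X_0}\bg_j$. Give the path a weight equal to $\beta_j$ times its probability. The paths that end at $i$ have total weight at most $\nu\beta_i$, so the Cauchy--Schwarz inequality gives
\[
\|\br_i\|^2\le \nu\beta_i\sum_j\beta_j^{-1}\sE_j\big[\mathbf 1\{X_\sigma=i\}\|\bv\|^2\big].
\]
Fix the path and condition on $(\bA_j,\bg_j)$. The factors $\bS_j$ become deterministic, and node $j$ contributes at most one to $U_\sigma$. Lemma \ref{lem_product} yields
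\[
\E\|\bv\|^2\le e^{-(U_\sigma-1)/(20\kappa)}\,\E\|\bg_j\|^2 .
\]
Use $e^{1/(20\kappa)}\le2$, divide the bound on $\|\br_i\|^2$ by $\beta_i$, and sum over $i$.
\end{proof}

\begin{theorem}\label{thm_compare}
Let Assumption \ref{ass} hold. Start the walk at $j$ with probability proportional to $\E\|\bg_j\|^2/\beta_j$, and write $\sE$ for the resulting expectation. On every network and for all $p$ and $t$,
\begin{equation}\label{eq_upper}
\E\|\bT^t\bg\|_*^2\le2\,\sE\big[e^{-U_t/(20\kappa)}\big]\,\E\|\bg\|_*^2 .
\end{equation}
Conversely, let $p=1$ and $g_i=\beta_i$, and let $A_i$ equal $M$ with probability $1/\kappa$ and zero otherwise. Then
\begin{equation}\label{eq_lower}
\E\|\bT^t\bg\|_*^2\ge\big(\sE\, e^{-2U_t/\kappa}\big)^2\|\bg\|_*^2 .
\end{equation}
\end{theorem}

\begin{proof}
The vector $\br=\bT^t\bg$ has the form \eqref{eq_paths} with $\sigma=t$. The weights $\beta_i$ are invariant for the walk, so Lemma \ref{lem_paths} applies with $\nu=1$ and gives \eqref{eq_upper}. For the scalar law, independence and \eqref{eq_bernoulli} give $\E\sum_ir_i\ge\sum_j\beta_j\sE_je^{-2U_t/\kappa}$. The claim \eqref{eq_lower} follows from Jensen's inequality, the bound $(\sum_ir_i)^2\le\|\br\|_*^2\sum_i\beta_i$, and $\|\bg\|_*^2=\sum_i\beta_i$.
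\end{proof}

Theorem \ref{thm_compare} says that, up to constants in the exponents, noncommuting Hessians are no worse than scalar traps of density $1/\kappa$.

\subsection{Rates without a spectral gap}

Define $h(s)=\max_{i,j}\sP_i(X_s=j)$, which is nonincreasing, and $R(t)=\sum_{s=0}^{t-1}h(s)$. For $L\ge1$ introduce the integer time scales
\begin{align}
\tau&=\min\Big\{t:\ t\ge\frac2{\alpha\mu}+\kappa\big(1+R(t)\big)\Big\},\label{eq_tau}\\
\tau_L&=\min\Big\{t\ge\tau:\ h(t)\le\frac1{320\kappa L}\Big\}.\label{eq_tauL}
\end{align}
A walk in unexplored territory gains exposure of order $\kappa$ in time $\tau$. It leaves any set of order $\kappa L$ nodes in time $\tau_L$. We assume that these times are finite, which for equal $\beta_i$ only requires $n>320\kappa L$. Finally, let $\xi\le\tau$ be the least integer such that, from every starting node, the walk stays within $\xi$ hops through time $\tau$ with probability at least $3/4$.

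\begin{lemma}\label{lem_walk}
There is an absolute constant $C_0$ such that the following hold for $L\ge1$, $N=\lceil C_0L\rceil$ and every node $j$.
\begin{enumerate}
\item[(a)] If $t\ge2N\tau_L$, then $\sE_je^{-U_t/(20\kappa)}\le2e^{-L}$.
\item[(b)] If $\sigma$ is the first time at which the walk is $N(2\xi+1)$ hops from $j$, then $\sE_j[e^{-U_\sigma/(20\kappa)};\,\sigma<\infty]\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix \ref{app_walk}.\end{proof}

Combining \eqref{eq_upper} with Lemma \ref{lem_walk}(a) proves the following rate.

\begin{theorem}\label{thm_rate}
Under Assumption \ref{ass}, network Newton has accuracy $4e^{-L}$ after any number $t\ge2\lceil C_0L\rceil\tau_L$ of rounds.
\end{theorem}

To make the rate explicit, suppose that for some integer $d\ge1$,
\begin{equation}\label{eq_heat}
h(s)\le a\big(s^{-d/2}+1/n\big)\qquad\text{for all }s\ge1 .
\end{equation}
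This is the standard estimate for the lazy walk on a $d$-dimensional torus. With $d=1$ and an absolute constant $a$, it holds for the lazy walk on every connected regular graph \cite{LO}. Define
\begin{equation}\label{eq_taubar}
\bar\tau=\frac1{\alpha\mu}+
\begin{cases}\kappa^2,&d=1,\\ \kappa\log\kappa,&d=2,\\ \kappa,&d\ge3.\end{cases}
\end{equation}
Summing \eqref{eq_heat} bounds $R(t)$ by $at/n$ plus a term of order $\sqrt t$, $\log(2t)$ or $1$ in the three cases. Hence, with $C=C(a,d)$ and $n\ge C\kappa L$,
\begin{equation}\label{eq_scales}
\tau\le C\bar\tau,\qquad \tau_L\le C\big(\bar\tau+(\kappa L)^{2/d}\big).
\end{equation}
In particular, $O(L/(\alpha\mu)+\kappa^2L^3)$ rounds suffice on every sufficiently large regular graph, however poorly connected it is.

The next consequence applies to objectives that are not quadratic and to points that depend on the data.

\begin{corollary}\label{cor_uniform}
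Let the matrices $\bA_i$ satisfy Assumption \ref{ass}, let $\delta\in(0,1)$, and put $L=2\log(4np/\delta)$. With probability at least $1-\delta$ the following holds, with an absolute constant $c$. At every point $\by$ where $\nabla^2f_i(\bx_i)\succeq\bA_i$ for all $i$, the matrix $\bD(\by)$ of the splitting at $\by$ satisfies
\begin{equation}\label{eq_rho}
\bD(\by)^{-1/2}\bB\,\bD(\by)^{-1/2}\preceq(1-c/\tau_L)\bI .
\end{equation}
\end{corollary}

\begin{proof}
Let $\rho$ be the spectral radius of $\bT$, which is the least number with $\bB\preceq\rho\bD$. Put $t=2\lceil C_0L\rceil\tau_L$. Apply Theorem \ref{thm_rate} to the $np$ vectors of a fixed basis that is orthonormal for $\|\cdot\|_*$ and add the results. This gives $\E\rho^{2t}\le4np\,e^{-L}$. By Markov's inequality, $\rho^{2t}\le e^{-L/2}$ with probability at least $1-\delta$, and then $\rho\le1-c/\tau_L$. Finally, $\bB\preceq\rho\bD\preceq\rho\bD(\by)$.
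\end{proof}

\begin{remark}
The bound \eqref{eq_rho} is the counterpart of \cite[Proposition 1]{NN2}, where the gap below one is of order $\alpha m$. It also implies $\nabla^2F(\by)\succeq(c/\tau_L)\bDe$, which is the strong convexity estimate that the analysis of DGD requires. On a ring with fixed $\alpha$, $\mu$, $M$, $p$ and $\delta$, the gap in \eqref{eq_rho} is at least of order $1/\log^2n$. If an adversary instead removes the curvature from half of the ring, the gap is $O(1/n^2)$.
\end{remark}

\section{Implementation with fewer rounds}\label{sec_implement}

There are two ways to reproduce the effect of $t$ rounds of network Newton in less time. The first keeps the vector messages and changes the coefficients in \eqref{eq_nn}, using the classical Chebyshev approximation of $x^t$; see \cite{SaV}. Let $V$ be a sum of $t$ independent uniform signs, and let $\mathcal T_k$ be the Chebyshev polynomials. Define
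\[
q(x)=\mathrm E\big[\mathcal T_{|V|}(x)\ \big|\ |V|\le K\big],\qquad
\tilde q(x)=\frac{1-xq(x)}{1-x}.
\]
Since $q(1)=1$, the function $\tilde q$ is a polynomial of degree at most $K$. Thus
\begin{equation}\label{eq_cheb}
\bd=-\bD^{-1}\tilde q(\bT)\bg
\end{equation}
is a $K$-round vector method.

The second way transmits Hessians. In Algorithm \ref{alg}, each node learns the curvature in a ball around itself. It then simulates, without further communication, how network Newton propagates its own gradient inside that ball. Local solves on overlapping regions are well known under uniform strong convexity \cite{RT,SZA}. The point here is that they retain a linear rate without it.

\begin{algorithm}[t]
\caption{Newton step with Hessian exchange at node $j$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Radius $K$ and number $t$ of local iterations.
\STATE Collect the Hessians and weights within $K$ hops.
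\STATE Let $\br$ have block $\bg_j$ at $j$ and zeros elsewhere. Set $\bd^{[j]}=\mathbf 0$.
\FOR{$s=1,\dots,t$}
\STATE Let $\bu$ equal $\br$ within $K$ hops of $j$ and zero elsewhere.
\STATE Set $\bd^{[j]}=\bd^{[j]}-\bD^{-1}\bu$ and $\br=\br-\bu+\bT\bu$.
\ENDFOR
\STATE Send block $i$ of $\bd^{[j]}$ to each node $i$ within $K$ hops.
\STATE Output $\bd_j=\sum_i\bd^{[i]}_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_fast}
Let Assumption \ref{ass} hold, and put $N=\lceil C_0L\rceil$ and $t=2N\tau_L$.
\begin{enumerate}
\item[(a)] With $K=\lceil2\sqrt{tL}\rceil$, the vector method \eqref{eq_cheb} has accuracy $10e^{-L}$ and uses $O(L\sqrt{\tau_L})$ rounds.
\item[(b)] With $K=N(2\xi+1)-1$, Algorithm \ref{alg} has accuracy $6te^{-L}$ and uses $2K=O(L(\xi+1))$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\bH\bD^{-1}=\bI-\bT$, the residual of \eqref{eq_cheb} is $\bT q(\bT)\bg$. The identity $\cos^t\vartheta=\mathrm E\cos(V\vartheta)$ means that $x^t=\mathrm E\,\mathcal T_{|V|}(x)$. By Hoeffding's inequality, on $[0,1]$,
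\[
|q(x)-x^t|\le2\Pr(|V|>K)\le4e^{-K^2/(2t)}\le e^{-L/2}.
\]
Put $\bY=\bB^{1/2}\bD^{-1}\bB^{1/2}$, whose spectrum lies in $[0,1]$. For any polynomial $\psi$, the matrix $\bDe^{-1/2}\bT\psi(\bT)\bDe^{1/2}$ equals
\[
(\bDe^{-1/2}\bB^{1/2})\,\psi(\bY)\,(\bB^{1/2}\bDe^{-1/2})(\bDe^{1/2}\bD^{-1}\bDe^{1/2}).
\]
The three factors other than $\psi(\bY)$ have norm at most one. Taking $\psi(x)=q(x)-x^t$ gives
\[
\|\bT q(\bT)\bg\|_*\le\|\bT^{t+1}\bg\|_*+e^{-L/2}\|\bg\|_* .
\]
Square this inequality and apply Theorem \ref{thm_rate}.

(b) Step 5 keeps $\br$ equal to its initial value plus $\bH\bd^{[j]}$. It advances paths that are inside the ball and freezes those that have left it. The total residual therefore has the form \eqref{eq_paths} with stopping time $\sigma'=\min\{\sigma,t\}$, where $\sigma$ is the time in Lemma \ref{lem_walk}(b). Since $1\le\sigma'\le t$,
\[
\sum_j\beta_j\sP_j(X_{\sigma'}=i)\le\sum_{s=1}^t\sum_j\beta_j\sP_j(X_s=i)=t\beta_i .
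\]
The two parts of Lemma \ref{lem_walk} give $\sE_je^{-U_{\sigma'}/(20\kappa)}\le3e^{-L}$. Apply Lemma \ref{lem_paths} with $\nu=t$.
\end{proof}

The time $\tau_L$ grows with the required accuracy, but the length $\xi$ does not. Under \eqref{eq_heat}, the factor $t$ in part (b) is polynomial in $L$. Algorithm \ref{alg} then converges linearly in the number of rounds, at a rate that does not depend on $n$ or $p$.

\section{Lower bounds}\label{sec_lower}

We now take the network to be a $d$-dimensional torus with $w_{ii}=1/2$ and $w_{ij}=1/(4d)$ between neighbors. Then $\beta_i=1$ and the walk has transition matrix $\bW$. In this section and in Appendix \ref{app_chain}, constants depend only on $d$.

Fix $\alpha$, $\mu$ and $M$. Let $K_{\rm NN}(\varepsilon)$ be the least number of rounds in which network Newton reaches accuracy $\varepsilon$ on all sufficiently large tori, for every $p$ and every identically distributed family that satisfies Assumption \ref{ass}. Define $K_{\rm vec}(\varepsilon)$ and $K_{\rm all}(\varepsilon)$ in the same way for the best vector method and the best unrestricted method.

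The bound for vector methods rests on the following construction. A small fraction of the nodes lie in boxes of width $r$ with almost no curvature. Inside such a box, the Newton step depends on a long alternating product of two Hessians that are held $r$ hops apart.

\begin{lemma}\label{lem_chain}
For every integer $r\ge r_0(d,\alpha,\mu,M)$, put $N=\lceil r^d/\kappa\rceil$. There is an identically distributed family satisfying Assumption \ref{ass}, with $p=N+1$, for which the following holds on all sufficiently large tori. Every vector method with fewer than $(N-1)r$ rounds has
\[
\E\|\bH\bd+\bg\|^2\ge e^{-CN}\,\E\|\bg\|^2 .
\]
\end{lemma}

\begin{proof}See Appendix \ref{app_chain}.\end{proof}

\begin{theorem}\label{thm_main}
Let $\Lambda=\log(1/\varepsilon)$ and let $\bar\tau$ be given by \eqref{eq_taubar}. Up to factors that depend only on $d$,
\begin{align}
K_{\rm NN}(\varepsilon)&\asymp\big(\bar\tau+(\kappa\Lambda)^{2/d}\big)\Lambda&&\text{for }\varepsilon\le c,\label{eq_KNN}\\
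K_{\rm vec}(\varepsilon)&\asymp(\kappa\Lambda)^{1/d}\Lambda&&\text{for }\varepsilon\le\varepsilon_0,\label{eq_Kvec}\\
K_{\rm all}(\varepsilon)&\asymp\sqrt{\bar\tau}\,\Lambda&&\text{for }\varepsilon\le\bar\tau^{-C},\label{eq_Kall}
\end{align}
where $\varepsilon_0>0$ depends on $d$, $\alpha$, $\mu$ and $M$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For \eqref{eq_KNN} and \eqref{eq_Kvec}, use Theorems \ref{thm_rate} and \ref{thm_fast}(a) with $L=\log(10/\varepsilon)$ and the estimates \eqref{eq_scales}. Choose $\varepsilon_0$ small enough that $(\kappa\Lambda)^{2/d}\ge\bar\tau$. For \eqref{eq_Kall}, Kolmogorov's maximal inequality gives $\xi\le C\sqrt{\bar\tau}$. In Theorem \ref{thm_fast}(b) we have $t\le C\bar\tau^2L^3$, so $L=C\log(\bar\tau/\varepsilon)=O(\Lambda)$ suffices.

\emph{Exposure in one block.} Put $b=\lceil\bar\tau\rceil\le2\bar\tau$. We claim that
\begin{equation}\label{eq_block}
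\sE\,U_b\le C\kappa .
\end{equation}
If $1/(\alpha\mu)\ge\bar\tau/2$, then $U_b\le\alpha Mb\le4\kappa$. Otherwise, $b$ is at most four times the second term of \eqref{eq_taubar}. The exposure is at most the number of distinct nodes visited, whose mean is $O(\sqrt b)$, $O(b/\log b)$ or at most $b$ for $d=1$, $d=2$ or $d\ge3$ \cite{DE}. This proves \eqref{eq_block}. Note also that the exposure of a path is at most the sum of the exposures of its consecutive blocks of length $b$.

\emph{Network Newton.} By \eqref{eq_lower}, accuracy $\varepsilon$ requires $\sE e^{-2U_t/\kappa}\le e^{-\Lambda/2}$. Jensen's inequality and \eqref{eq_block} give $\sE e^{-2U_t/\kappa}\ge e^{-C(1+t/\bar\tau)}$. Hence $t\ge c\bar\tau\Lambda$ when $\Lambda$ exceeds a constant.

Next, $\prod_l\cos(\pi x_l/(2r))$ is an eigenfunction of the walk killed on leaving $(-r,r)^d$, with eigenvalue at least $e^{-C/r^2}$. It is largest at the origin. A walk from the origin therefore remains in this box for $t$ steps with probability at least $e^{-Ct/r^2}$, and in that case $U_t\le(2r)^d$. It follows that
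\[
\Lambda/2\le Ct/r^2+2(2r)^d/\kappa .
\]
The choice $r=\lfloor(\kappa\Lambda/8)^{1/d}/2\rfloor$ gives $t\ge c(\kappa\Lambda)^{2/d}\Lambda$.

\emph{Vector methods.} In Lemma \ref{lem_chain}, take the largest $r$ for which $e^{-CN}>\varepsilon$. For small $\varepsilon$ we have $r\ge r_0$, $N\asymp\Lambda$ and $r\asymp(\kappa\Lambda)^{1/d}$. At least $(N-1)r$ rounds are required.

\emph{Unrestricted methods.} Let $p=1$ and $m=1/(\alpha\bar\tau)\le\mu$. Let $A_i$ equal $M$ with probability $1/\kappa$ and $m$ otherwise. Let the $g_i$ be independent uniform signs, independent of the $A_i$. Then $\bH\succeq\bI/\bar\tau$. After $K$ rounds, node $i$ has no information about the signs more than $K$ hops away. With $\bd^*=-\bH^{-1}\bg$, this implies
\begin{equation}\label{eq_far}
\E|d_i-d_i^*|^2\ge\sum_{j}\E\big[(\bH^{-1})_{ij}^2\big]\ge\frac{\big(\sum_{j}\E(\bH^{-1})_{ij}\big)^2}{(2K+3)^d},
\end{equation}
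where the sums run over the nodes exactly $K+1$ hops from $i$.

The expansion $\bH^{-1}=\bD^{-1}\sum_s\bT^s$ and symmetry give
\[
(\bH^{-1})_{ij}=\sum_{s\ge0}\sE_i[S_{X_0}\cdots S_{X_s};\,X_s=j].
\]
Each $S_i$ is at most one, and is at least $e^{-1/\bar\tau}$ times the value it would have if $m$ were replaced by zero. Let $\sigma$ be the first time at distance $K+1$ from $i$. By \eqref{eq_bernoulli}, for every $t$,
\begin{equation}\label{eq_green}
\sum_j\E(\bH^{-1})_{ij}\ge e^{-t/\bar\tau}\,\sE_i\big[e^{-2U_t/\kappa};\,\sigma<t\big].
\end{equation}

In a block of length $b$, the first coordinate of the walk advances by at least $c\sqrt b$ with probability at least $c$, by symmetry and the Paley--Zygmund inequality. By \eqref{eq_block} and Markov's inequality, with probability at least $c/2$ it does so while the block has exposure at most $C\kappa$. These events are independent across blocks. Require them in each of the first $k=\lceil(K+1)/(c\sqrt b)\rceil+1$ blocks, and put $t=kb$. If the torus has side at least $2K+3$, this forces $\sigma<t$. The right side of \eqref{eq_green} is therefore at least $e^{-Ck}$.

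Since $\|\bH\bd+\bg\|\ge\|\bd-\bd^*\|/\bar\tau$ and $\|\bg\|^2=n$, \eqref{eq_far} shows that accuracy $\varepsilon$ requires
\[
\varepsilon\ge\bar\tau^{-2}(2K+3)^{-d}e^{-Ck}\ge\bar\tau^{-C}e^{-CK/\sqrt{\bar\tau}} .
\]
For $\varepsilon\le\bar\tau^{-2C}$ we conclude that $K\ge c\sqrt{\bar\tau}\,\Lambda$.
\end{proof}

\begin{remark}\label{rmk_gap}
By \eqref{eq_Kvec}, no vector method has a linear rate whose constants depend only on $d$, $\alpha$, $\mu$ and $M$. Algorithm \ref{alg} has one, and \eqref{eq_Kall} shows that its exponent is optimal up to a constant. The theorem also limits the benefit of sending Hessians. Since $\kappa^{2/d}\le C\bar\tau$, the method \eqref{eq_cheb} is within a factor $O(\Lambda^{1/d})$ of every method for all $\varepsilon\le\bar\tau^{-C}$, although it sends one vector per edge and round.
\end{remark}

\section{Conclusions}\label{sec_conclusions}

With independent local Hessians, the speed of network Newton is set by the mean curvature and by how quickly a random walk finds new nodes. Neither a lower bound on the local curvature nor a spectral gap is needed. At high accuracy, rare regions without curvature slow the method to a stretched exponential rate. Chebyshev coefficients improve the exponent, and on tori no vector method improves it further. Exchanging Hessians removes the effect of these regions and restores linear convergence.

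The sharp results concern the Newton step of the penalized problem, or equivalently its minimization for quadratic costs. Other costs are covered only through Corollary \ref{cor_uniform}. The lower bounds for vector methods and unrestricted methods are proved on tori, and the separation is in rounds, since Algorithm \ref{alg} sends large messages. We do not know how much curvature information must be transmitted to obtain a linear rate.

\appendices

\section{Proof of Lemma \ref{lem_product}}\label{app_product}

We follow the partial products in a norm that separates the part of a random vector that depends on $\bQ_i$ from the part that does not. The norm is a product over $i$, in the spirit of the multiplicative adversary method of quantum query complexity \cite{Spalek}.

Work in the Hilbert space of square integrable $\reals^p$-valued functions of $(\bQ_1,\dots,\bQ_n)$, with $\langle\bz,\bz'\rangle=\E[\bz^T\bz']$ and norm $|\cdot|$. Let $E_i$ be the orthogonal projection that averages over $\bQ_i$. By independence, the $E_i$ commute with one another. Each $E_i$ also commutes with multiplication by $\bQ_j$ for $j\ne i$, and with multiplication by deterministic matrices. Set
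\[
a_i=1-\frac{\theta_i}{8\kappa},\qquad b_i=1+\frac{\theta_i}2,\qquad k_i=\Big\lceil\frac2{5\theta_i}\Big\rceil,
\]
and define the positive operators
\[
\Gamma_i(k)=a_i^kE_i+b_i^k(I-E_i).
\]

\emph{One factor.} We claim that for $0\le k<k_i$,
\begin{equation}\label{eq_onefactor}
(\bI-\bQ_i)\,\Gamma_i(k)\,(\bI-\bQ_i)\preceq\Gamma_i(k+1).
\end{equation}
Drop the index $i$. We have $\Gamma(k)=b^k(I-\eta E)$, where
\[
0\le\eta=1-(a/b)^k\le k(b-a)\le\tfrac58k\theta\le\tfrac14 .
\]
Write $\bz=\bu+\bw$ with $\bu=E\bz$. Put $\bz'=(\bI-\bQ)\bz$ and $\lambda=\langle\bz,\bQ\bz\rangle$. Since $\bQ^2\preceq\bQ$ and $E\bu=\bu$,
\[
|\bz'|^2\le|\bz|^2-\lambda,\qquad |E\bz'|^2\ge|\bu|^2-2\langle\bu,\bQ\bz\rangle .
\]
Because $\mathbf 0\preceq\bQ\preceq\theta\bI$,
\[
2\langle\bu,\bQ\bz\rangle=2\lambda-2\langle\bw,\bQ\bz\rangle\le3\lambda+\theta|\bw|^2 .
\]
Together with $\eta\le1/4$, these inequalities give
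\begin{equation}\label{eq_drop}
\langle\bz',\Gamma(k)\bz'\rangle\le\langle\bz,\Gamma(k)\bz\rangle+\frac{b^k}4\big(\theta|\bw|^2-\lambda\big).
\end{equation}
The vector $\bu$ is independent of $\bQ$, and $\bu=\bz-\bw$. Hence
\[
(\theta/\kappa)|\bu|^2\le\langle\bu,\bQ\bu\rangle\le2\lambda+2\theta|\bw|^2 .
\]
Substituting this lower bound on $\lambda$ in \eqref{eq_drop} yields
\[
\langle\bz',\Gamma(k)\bz'\rangle\le\Big(a^k-\frac{b^k\theta}{8\kappa}\Big)|\bu|^2+b^k\Big(1+\frac\theta2\Big)|\bw|^2 .
\]
Since $b^k\ge a^k$, the right side is at most $\langle\bz,\Gamma(k+1)\bz\rangle$. This proves \eqref{eq_onefactor}.

\emph{The whole product.} Mark the first $\min\{\ell_i,k_i\}$ copies of $\bI-\bQ_i$ that act on $\bv$. Let $\bv_s$ be the vector after $s$ factors have acted, and let $k_i(s)$ be the number of marked copies of $\bI-\bQ_i$ that have yet to act. Consider
\[
\Phi_s=\Big\langle\bv_s,\prod_i\Gamma_i\big(k_i(s)\big)\bv_s\Big\rangle .
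\]
We show that $\Phi_{s+1}\le\Phi_s$. Suppose first that the next factor is a marked copy of $\bI-\bQ_i$. This factor commutes with $\Gamma'=\prod_{j\ne i}\Gamma_j(k_j(s))$, and the inequality is \eqref{eq_onefactor} applied to $(\Gamma')^{1/2}\bv_s$. If the next factor is an unmarked copy, then $k_i(s)=0$ and $\Gamma_i(0)=I$. The factor is then a contraction that commutes with the whole weight, so it cannot increase $\Phi_s$. The same is true of a deterministic factor.

After the last factor the weight is the identity. Before the first, $E_i\bv=\bv$ for all $i$. Therefore
\[
\E\|\boldsymbol\Pi\bv\|^2\le\Phi_0=\prod_ia_i^{\min\{\ell_i,k_i\}}\|\bv\|^2 .
\]
Finally, $a_i\le e^{-\theta_i/(8\kappa)}$ and $\theta_i\min\{\ell_i,k_i\}\ge\frac25\min\{1,\theta_i\ell_i\}$. This gives \eqref{eq_product}.\hfill$\square$

\section{Proof of Lemma \ref{lem_walk}}\label{app_walk}

Put $\theta=\alpha M/(2+\alpha M)\le\min_i\theta_i$, so that $\kappa/\theta=\kappa+2/(\alpha\mu)$. The ratio $R(u)/u$ is nonincreasing. By \eqref{eq_tau}, every integer $u\ge\tau$ therefore satisfies $u\ge\kappa(1/\theta+R(u))$.

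Consider a window of $u\ge\tau$ consecutive times, and let $\ell_i'$ count the visits to $i$ in this window. From any starting state, the mean of $\sum_i\ell_i'^2$ is at most $\sum_{s,s'}h(|s-s'|)\le2uR(u)$. Thus, with probability at least $3/4$,
\begin{equation}\label{eq_second}
\sum_i\ell_i'^2\le8uR(u).
\end{equation}
Suppose that \eqref{eq_second} holds and that a set $\mathcal I$ receives at least $u/2$ of the visits. We have $\min\{1/2,\theta\ell\}\ge\ell/(1/\theta+2\ell)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq_gain}
\sum_{i\in\mathcal I}\min\{\tfrac12,\theta\ell_i'\}\ge\frac{(u/2)^2}{u/\theta+16uR(u)}\ge\frac\kappa{64}.
\end{equation}
Set $\gamma=(1+e^{-1/1280})/2$ and $C_0=1/\log(1/\gamma)$, so that $\gamma^N\le e^{-L}$.

(a) Put $u=\tau_L$ and cut time into blocks of length $2u$. Condition on the walk up to the start $s$ of a block, and suppose that $U_s\le20\kappa L$. The set $\mathcal S=\{i:\theta_i\ell_i(s)>1/2\}$ has at most $40\kappa L$ nodes. By \eqref{eq_tauL}, at each time in the second half of the block the walk lies in $\mathcal S$ with probability at most $1/8$. With probability at least $3/4$, at least $u/2$ of these times are therefore spent outside $\mathcal S$.

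Take the second half of the block as the window. A node $i\notin\mathcal S$ adds at least $\min\{1/2,\theta\ell_i'\}$ to the exposure. By \eqref{eq_gain}, $U_{s+2u}\ge U_s+\kappa/64$ with conditional probability at least $1/2$. Consequently, the mean of
\[
e^{-U_s/(20\kappa)}\,\mathbf 1\{U_s\le20\kappa L\}
\]
is multiplied by at most $\gamma$ in each block. After $N$ blocks it is at most $e^{-L}$. The event $U_s>20\kappa L$ contributes at most $e^{-L}$ more to $\sE_je^{-U_s/(20\kappa)}$. Since the exposure is nondecreasing, (a) follows.

(b) Let $\sigma_k$ be the first time at distance $k(2\xi+1)$ from $j$. When $\sigma_k<\infty$, call stage $k$ successful if the walk stays within $\xi$ hops of $X_{\sigma_k}$ through time $\sigma_k+\tau$ and the window $[\sigma_k,\sigma_k+\tau)$ satisfies \eqref{eq_second}. Given the past at $\sigma_k$, success has probability at least $1/2$.

The walk must leave the ball of radius $\xi$ around $X_{\sigma_k}$ by time $\sigma_{k+1}$. The outcome of stage $k$ is therefore decided by that time, and a successful window ends before it. A successful stage visits only nodes whose distance from $j$ is within $\xi$ of $k(2\xi+1)$, so different successful stages visit disjoint sets. By \eqref{eq_gain}, each success among the stages $0,\dots,N-1$ contributes at least $\kappa/64$ to $U_{\sigma_N}$. The strong Markov property now gives $\sE_j[e^{-U_{\sigma_N}/(20\kappa)};\sigma_N<\infty]\le\gamma^N$.\hfill$\square$

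\section{Proof of Lemma \ref{lem_chain}}\label{app_chain}

\emph{The distribution.} Index the coordinates of $\reals^p$ by $0,\dots,N$. For $1\le k\le N$, call $(\be_k-\be_{k-1})(\be_k-\be_{k-1})^T$ the $k$th link. Let $\bJ_1$ and $\bJ_0$ be the sums of the odd and the even links. Both have norm at most two. Put $\omega=(2Nr+1)^{-d}/8$ and $\bg_i=-\be_0$, and draw independently
\[
\alpha\bA_i=\begin{cases}
\alpha M\bI&\text{with probability }1/\kappa,\\
r^{-2}\bI+r^{-1}\bJ_1&\text{with probability }\omega\ \text{(odd)},\\
r^{-2}\bI+r^{-1}\bJ_0&\text{with probability }\omega\ \text{(even)},\\
r^{-2}\bI&\text{otherwise (flat)}.
\end{cases}
\]
Assumption \ref{ass} holds once $r\ge3/(\alpha M)$. The matrix $\bH\succeq r^{-2}\bI$ has nonpositive off diagonal entries, so its inverse is entrywise nonnegative. Hence $\bd^*=-\bH^{-1}\bg$ is nonnegative. Write $y_k(x)$ for its $k$th coordinate at node $x$.

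\emph{A rare configuration.} Take any node $o$ as the origin, and define
\begin{align*}
\mathcal B&=\{x:\ -r<x_1<2r,\ |x_l|<r\text{ for }l\ge2\},\\
\mathcal F_1&=\mathcal B\cap\{x_1=0\},\qquad \mathcal F_0=\mathcal B\cap\{x_1=r\}.
\end{align*}
Let $\mathcal E_o$ be the event that the nodes of $\mathcal F_1$ are odd, those of $\mathcal F_0$ are even, the rest of $\mathcal B$ is flat, and no other node within $Nr$ hops of $o$ is odd or even. Its probability is at least
\[
\omega^{2(2r)^{d-1}}\big[(1-1/\kappa)(1-4\omega)\big]^{(3r)^d}(1-2\omega)^{(2Nr+1)^d}.
\]
This is at least $\exp(-C(1+r^{d-1}\log r+r^d/\kappa))$, which is at least $e^{-CN}$ when $r$ is large in terms of $\kappa$.

\emph{The last coordinate is not reached.} The span of $\be_0,\dots,\be_k$ is invariant under $\bA_i$ unless node $i$ holds link $k+1$. If it does, the span of $\be_0,\dots,\be_{k+1}$ is invariant. Suppose that $\mathcal M_{o,t}$ contains a vector whose $N$th coordinate is nonzero. By induction on Definition \ref{def_vector}, there are then nodes $v_1,\dots,v_N$, with $v_k$ holding link $k$, such that
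\[
\sum_{k<N}\operatorname{dist}(v_k,v_{k+1})+\operatorname{dist}(v_N,o)\le t .
\]
If $t<(N-1)r$, all of these nodes lie within $Nr$ hops of $o$. On $\mathcal E_o$ they must alternate between the two faces, which makes the left side at least $(N-1)r$. This is a contradiction. On $\mathcal E_o$, the $N$th coordinate of the output $\bd_o$ is therefore zero.

\emph{The last coordinate is not small.} Define
\[
\mathcal L=\bI-\bW+r^{-2}\bI+r^{-1}\mathbf 1_{\mathcal F_0\cup\mathcal F_1},
\]
where the indicator acts by multiplication. On $\mathcal E_o$, the equation $\bH\bd^*=-\bg$ and the nonnegativity of $\bd^*$ imply that, on $\mathcal B$,
\begin{equation}\label{eq_super}
\mathcal Ly_0\ge1,\qquad \mathcal Ly_k\ge r^{-1}\mathbf 1_{\mathcal F_{k\bmod2}}\,y_{k-1}\quad(k\ge1).
\end{equation}
The diagonal of $\mathcal L$ is at most $3$ and its other entries are nonpositive. Thus $y_0\ge1/3$ on $\mathcal B$.

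We construct a comparison function. Put $a=\sqrt{8d}$ and $s(u)=\sinh(au/r)$, and define
\[
\phi(u)=s(2r-u)+\frac{4d\sinh a}{a}\,s\big(\max\{r-u,0\}\big)
\]
for $0\le u\le2r$. For $-r\le u\le0$, set $\phi(u)=\phi(0)s(u+r)/s(r)$. Let $\chi(x)=\prod_{l\ge2}\cos(\pi x_l/(2r))$, which is $1$ if $d=1$. Define $\psi(x)=\phi(x_1)\chi(x)$ on $\mathcal B$ and $\psi=0$ elsewhere. The product formula also vanishes at the nodes adjacent to $\mathcal B$. Write $\phi''$ for the second difference of $\phi$. Since $2(1-\cos(\pi/(2r)))\le\pi^2/(4r^2)$, we have on $\mathcal B$, with $u=x_1$,
\begin{equation}\label{eq_bracket}
\mathcal L\psi\le\chi\Big[-\frac{\phi''(u)}{4d}+\frac{2\phi(u)}{r^2}+\frac{\mathbf 1\{u\in\{0,r\}\}\,\phi(u)}r\Big].
\end{equation}

The second difference of $s$ is at least $(8d/r^2)s$ where $s\ge0$. The bracket is therefore nonpositive for $u\notin\{0,r\}$. At $u=r$, the second term of $\phi$ adds at least $4d\sinh(a)/r$ to $\phi''$. This cancels the last term in \eqref{eq_bracket}, because $\phi(r)=\sinh a$. At $u=0$, the bracket is at most $C_1/r$ for a constant $C_1\ge1$, because $\phi$ is bounded by $C$ and has increments at most $C/r$. Also, $\phi(0)\ge1$ and $\phi(r)\ge1$. In summary,
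\[
\mathcal L\psi\le(C_1/r)\mathbf 1_{\mathcal F_1}\chi\ \text{ on }\mathcal B,\qquad
\psi\ge\chi\ \text{ on }\mathcal F_0\cup\mathcal F_1 .
\]
The reflection $x_1\mapsto r-x_1$ gives a function with the same properties and with $\mathcal F_0$ in place of $\mathcal F_1$ in the first inequality.

Suppose that $y_{k-1}\ge\eta\chi$ on both faces, and take the version of $\psi$ that corresponds to $\mathcal F_{k\bmod2}$. By \eqref{eq_super}, the function $z=y_k-\eta\psi/C_1$ satisfies $\mathcal Lz\ge0$ on $\mathcal B$ and $z\ge0$ outside $\mathcal B$. A negative minimum of $z$ in $\mathcal B$ would make $\mathcal Lz$ negative at that node. Hence $z\ge0$, and $y_k\ge(\eta/C_1)\chi$ on both faces. Starting from $\eta=1/3$, we obtain $y_N(o)\ge C_1^{-N}/3$.

\emph{Conclusion.} Since $\bH\succeq r^{-2}\bI$,
\begin{equation}\label{eq_count}
\|\bH\bd+\bg\|^2\ge r^{-4}\|\bd-\bd^*\|^2\ge\frac{C_1^{-2N}}{9r^4}\sum_o\mathbf 1\{\mathcal E_o\}.
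\end{equation}
We have $\|\bg\|^2=n$, and $r^4\le e^N$ for large $r$. Taking expectations proves the lemma.\hfill$\square$

\medskip
Events $\mathcal E_o$ at distant nodes are independent, so the fraction of nodes at which they occur concentrates as $n$ grows. The lower bound from \eqref{eq_count} thus also holds with probability tending to one.

\end{document}
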